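# Multi-Label Structured Prediction with Submodular Losses at the Sample Complexity of Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed to learn to predict sets of structured outputs. A binary classifier from a class $H$ decides on each input-output pair, and a prediction is scored by a monotone, $[0,1]$-valued function of its set of wrong decisions. We prove that for every *submodular* loss of this kind, $O((\mathrm{VC}(H)+\ln(1/\delta))/\varepsilon^2)$ examples suffice to come within $\varepsilon$ of the best member of $H$, with probability $1-\delta$ and for every data distribution. This is the optimal rate of binary classification, and it does not depend on the number of outputs. The result covers the max loss with arbitrary bounded costs and the Jaccard loss, and it extends to the F1 loss.

We also determine the price of dropping submodularity, for every $H$ and in the worst case over tasks. For maxima of additive losses, the Littlestone dimension replaces the VC dimension, up to a squared logarithm of that dimension when $\varepsilon$ is small. For subadditive losses, $\ln|H|$ does. The results are statistical: we do not give efficient algorithms.

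## 1 Introduction

An image can contain several objects, and a sentence can have several valid translations. Lampert [1] formalized such tasks as *multi-label structured prediction*: one classifier acts on joint features of inputs and outputs, and the prediction is the set of outputs that it accepts. For one set loss, the max loss, he proved a margin bound that grows logarithmically with the size of the output set $\mathcal Y$. Since $\mathcal Y$ is typically exponentially large, even this logarithm is as large as the description of an output. This leaves a basic question: for which set losses does predicting a whole set need more data than making a single binary decision?

We answer it for the three standard levels of the hierarchy of subadditive set functions [2]. For fixed small $\delta$ and sufficiently small $\varepsilon$, the sample complexity of a class $H$ with $|H|\ge2$, in the worst case over output sets, feature maps and monotone $[0,1]$-valued losses of the given type, is as follows.

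| Loss | Sample complexity |
|---|---|
| submodular | $\Theta(\mathrm{VC}(H)/\varepsilon^2)$ |
| maximum of additive losses (XOS) | $\mathrm{Ldim}(H)/\varepsilon^2$, up to a factor $O(\ln^2(1+\mathrm{Ldim}(H)))$ |
| subadditive, or arbitrary | $\Theta(\ln\lvert H\rvert/\varepsilon^2)$ |

The first line is our main result. Section 2 fixes the notation. Section 3.1 describes the learner, Section 3.2 states its guarantee, and Section 3.3 treats the other two lines. Section 4 discusses earlier work, and Section 5 concludes. Complete proofs are in the supplemental material after the references.

## 2 Multi-label structured prediction with set losses

Let $H\subseteq\{0,1\}^{\mathcal U}$, with $|H|\ge2$, be a class of classifiers on a feature space $\mathcal U$. A *task* consists of an input set $\mathcal X$, a finite output set $\mathcal Y$, a joint feature map $\psi:\mathcal X\times\mathcal Y\to\mathcal U$ and a set loss, all known to the learner. We take $\mathcal X$ countable to avoid questions of measurability, and we abbreviate $h(\psi(x,y))$ by $h(x,y)$. In [1], $H$ consists of linear classifiers.

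A *predictor* is any map $g:\mathcal X\times\mathcal Y\to\{0,1\}$. An *example* is a pair $z=(x,Y)$ with $Y\subseteq\mathcal Y$. The *error set* of $g$ on $z$ is
$$E_z(g):=\{y\in\mathcal Y: g(x,y)\ne \mathbf 1[y\in Y]\}.$$

A *set loss* assigns to each example a function $\ell_z:2^{\mathcal Y}\to[0,1]$ that is monotone under inclusion and has $\ell_z(\emptyset)=0$. We write $\ell_z(g):=\ell_z(E_z(g))$. The loss is

- *submodular* if $\ell_z(A\cup A')+\ell_z(A\cap A')\le \ell_z(A)+\ell_z(A')$ always holds;
- *XOS* if each $\ell_z$ is a maximum of functions $A\mapsto a(A):=\sum_{y\in A}a_y$ with $a\ge0$;
- *subadditive* if $\ell_z(A\cup A')\le\ell_z(A)+\ell_z(A')$ always holds.

Each family is contained in the next [2]. For any costs $\lambda(Y,y)\in[0,1]$, the max loss $\max_{y\in E}\lambda(Y,y)$ of [1] and the truncated sum loss $\min\{1,\sum_{y\in E}\lambda(Y,y)\}$ are submodular in the error set $E$. So are the normalized Hamming loss, the $0/1$ set loss and the Jaccard loss $|E|/|Y\cup E|$ [3]. The F1 loss is $\varphi$ applied to the Jaccard loss, where $\varphi(t)=t/(2-t)$ has slope between $1/2$ and $2$.

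Training examples are drawn i.i.d. from an arbitrary unknown distribution. A possibly randomized learner *$(\varepsilon,\delta)$-learns* $H$ under a loss $\Delta$ if, for every distribution, its output $\hat g$ satisfies
$$\mathbb E_z\Delta_z(\hat g)\le\inf_{h\in H}\mathbb E_z\Delta_z(h)+\varepsilon$$
with probability at least $1-\delta$. The *sample complexity* of $H$ for a family of losses is the least sample size at which every task with a loss from that family has such a learner.

We write $d_\delta:=d+\ln(1/\delta)$. The letters $C,c$ denote positive universal constants that may change between occurrences.

## 3 Learning by localized relaxation

Let $\ell$ be submodular. A *soft predictor* is a map $w:\mathcal X\times\mathcal Y\to[0,1]$. It has the error vector $e_z(w)_y:=|w(x,y)-\mathbf 1[y\in Y]|$, which is affine in $w$, and the rounding $[w]:=\mathbf 1[w\ge1/2]$. Put
$$\mathcal A_z:=\{a\in\mathbb R_{\ge0}^{\mathcal Y}: a(A)\le\ell_z(A)\text{ for all }A\subseteq\mathcal Y\}.$$
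By the greedy theorem of Edmonds and Lovász [4], the convex relaxation of the loss has two equal forms,
$$\tilde\ell_z(w):=\max_{a\in\mathcal A_z}\langle a,e_z(w)\rangle=\int_0^1\ell_z(\{y:e_z(w)_y>\xi\})\,d\xi. \tag{1}$$
Every $a\in\mathcal A_z$ has total mass at most one. To *draw from $a$* means to select $y$ with probability $a_y$, and nothing with the remaining probability.

Rounding a minimizer of (1) can lose a constant amount of risk (Section 4.1). We therefore solve a sequence of relaxations, and use the dual solution of each to decide how to restrict the class for the next.

### 3.1 Training procedure

*Saddle points.* Let $\emptyset\ne K\subseteq H$ and let $S$ be a finite multiset of examples. Consider the game with payoff $\sum_{z\in S}\langle a_z,e_z(w)\rangle$, counted with multiplicity, in which $w\in\operatorname{conv}K$ minimizes and the vectors $a_z\in\mathcal A_z$ maximize. Only finitely many values of $w$ matter, so a saddle point $(w^S,a^S)$ exists. Fix one for each $K$ and $S$, with $w^\emptyset\in K$ arbitrary. Then
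$$\sum_{z\in S}\tilde\ell_z(w^S)\le\sum_{z\in S}a^S_z(E_z(h))\qquad\text{for all }h\in K. \tag{2}$$

*Averaging.* Given $z_1,\dots,z_m$ with $m$ even, choose $k$ uniformly from $\{m/2+1,\dots,m\}$. Form $S$ by keeping each of $z_1,\dots,z_{k-1}$ independently with probability $1/2$. Averaging over these choices, define
$$w:=\mathbb E\,w^S,\qquad a_z:=\mathbb E\,a_z^{S+z}, \tag{3}$$
where $S+z$ is $S$ with one more copy of $z$. The dual vector $a_z\in\mathcal A_z$ is thus defined for every example, including unseen ones.

*Localization.* We grow a tree of subclasses with root $H$. Every level has two fresh blocks of examples, shared by its nodes. At a node $K$, compute (3) from the first block and add $[w]$ to a list. Then, for each example $z=(x,Y)$ of the second block, draw an output $y$ from $a_z$. Partition $K$ according to its labels on the resulting pairs $(x,y)$. The parts are the children of $K$.

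*Selection.* We build such lists at several accuracies and choose one predictor on validation data. The depths, block sizes and selection rule are specified in Parts B and C of the supplement.

### 3.2 Generalization Properties

**Theorem 1.** *Let $d=\mathrm{VC}(H)<\infty$. Consider any task with a submodular set loss $\ell$, and let $\Delta=\varphi\circ\ell$, where $\varphi:[0,1]\to[0,1]$ has all difference quotients in $[1/2,2]$, for instance the identity. For all $\varepsilon,\delta\in(0,1/2)$, the class $H$ can be $(\varepsilon,\delta)$-learned under $\Delta$ from*
$$C\,\frac{d+\ln(1/\delta)}{\varepsilon^2}$$
*examples. The learner outputs a weighted majority vote of members of $H$. For $\varepsilon,\delta\le c$, the sample complexity of $H$ for submodular losses is also at least $c\,d_\delta/\varepsilon^2$.*

*Proof.* See Parts A to C of the supplement. □

Neither $|\mathcal Y|$ nor the sizes of the label sets enter the bound, and the risk of the best hypothesis appears with factor one. The mechanism is a dichotomy. Along the branch of the tree that contains a comparator $h$, either the rounded predictor is already about as good as $h$, or the gap between the risk of $h$ and the value of the relaxation shrinks by a constant factor.

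### 3.3 Losses that are not submodular

The Littlestone dimension $\mathrm{Ldim}(H)$ is the largest depth of a *shattered tree*. This is a complete binary tree with points of $\mathcal U$ at its inner nodes and edge labels $0,1$, in which every path is consistent with some $h\in H$. The dimension characterizes online learning [20]. It turns out to govern XOS losses even though our data are i.i.d.

**Theorem 2.** *Let $d=\mathrm{Ldim}(H)$, let $\varepsilon,\delta\le c$, and let $n$ be the sample complexity of $H$ for XOS losses. If $d=\infty$, then $n=\infty$. Otherwise*
$$c\,\frac{\sqrt d}{\varepsilon^2}\le n\le C\,\frac{d+\ln(1/\delta)}{\varepsilon^2},\qquad\text{and}\qquad n\ge \frac{c\,d}{\varepsilon^2\ln^2(d+1)}\quad\text{if }\varepsilon\le\frac{c}{\ln(d+1)}.$$

**Theorem 3.** *Let $\varepsilon,\delta\le c$. The sample complexity of $H$ for subadditive losses is $\Theta((\ln|H|+\ln(1/\delta))/\varepsilon^2)$, and is infinite if $H$ is infinite. The same holds for the family of all set losses.*

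*Proof.* See Parts D and E of the supplement. □

The lower bounds hold against all learners, including improper and randomized ones. They concern the worst task for the given class, and the hard tasks let different outputs share a feature vector. Individual non-submodular losses can be easier, as the F1 loss shows.

## 4 Related Work

The bound of [1] is a margin bound for the max loss that holds uniformly over weight vectors. Theorem 1 is of a different kind: it compares one learner with the best hypothesis under the loss itself. For single-label structured prediction, Mustafa et al. [5] give high-probability bounds logarithmic in the number of labels, and stability bounds in expectation without this dependence. Raman, Subedi and Tewari [6] characterize multi-output learnability for a fixed number of outputs. Sabato and Tishby [7] show that a logarithmic dependence on the bag size occurs in multi-instance learning.

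The closest results concern all-or-nothing losses. Li [8] obtains the optimal rate, independent of length, for predicting a whole list of labels exactly in the realizable case. In adversarially robust learning, the loss is the $0/1$ set loss on a set of points that share one label. Montasser, Hanneke and Srebro [9] showed that VC classes are learnable there, but only improperly. Montasser [10] and Hanneke and Shaeiri [11] obtained rates linear in the VC dimension by bagging. The latter also give the optimal agnostic rate, with a first-order refinement that we do not attempt. Theorem 1 reaches the optimal agnostic rate for every submodular loss, and for examples with both positive and negative outputs.

Several ingredients come from earlier work. Averaging over random halves and its leave-one-out analysis follow [10, 11]. The conversion to high probability is due to Aden-Ali et al. [12]. Solving a linear program with the new item appended, as for $a_z$ in (3), resembles the method of Kesselheim et al. [13]. Enumerating the possible answers of an unknown comparator goes back to [14, 15]. Our selection rule is a form of chaining, and the construction in Lemma 6 is in the spirit of tree codes [16]. To our knowledge, the localization by dual solutions, its geometric convergence, and the three theorems are new.

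### 4.1 Rounding a single relaxation

The agnostic learner of [11] thresholds one averaged score. With mixed labels, thresholding one solution of (1) is not enough. Take two outputs, all four predictors and the $0/1$ set loss, so that $\tilde\ell_z(w)=\max_y e_z(w)_y$. Let $Y=\{1\}$ have probability $2/5$ and each other set probability $1/5$. At $w=(\frac12+s,\frac12+t)$ the relaxed risk is
$$\tfrac12+\tfrac15\big(2\max\{|s|,|t|\}+\max\{-s,t\}\big).$$
Its unique minimizer is $(\frac12,\frac12)$. Every threshold then gives risk $4/5$, while the optimum is $3/5$. The same phenomenon underlies the inconsistency of the Lovász hinge [3, 17].

## 5 Summary and Discussion

Under a bounded monotone submodular loss, predicting a set of structured outputs needs no more examples, up to a constant, than binary classification with the same class. In the worst case over XOS losses the cost rises to essentially that of online learning. Over subadditive losses, the union bound on $H$ cannot be improved.

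Our learner averages over exponentially many subsamples and enumerates labelings, so it is not a practical replacement for the training method of [1]. It remains open whether few calls to an optimization oracle can achieve the same rate, and whether the logarithmic gap in Theorem 2 can be closed.

## References

[1] C. H. Lampert. Maximum margin multi-label structured prediction. In *NIPS*, 2011.

[2] B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2), 2006.

[3] J. Yu and M. Blaschko. The Lovász hinge: A novel convex surrogate for submodular losses. arXiv:1512.07797, 2015.

[4] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[5] W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. arXiv:2106.00115, 2021.

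[6] V. Raman, U. Subedi, and A. Tewari. A characterization of multioutput learnability. *JMLR*, 25, 2024.

[7] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 13, 2012.

[8] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

[9] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

[10] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[11] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[12] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[13] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014.

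[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[15] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

[16] L. J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6), 1996.

[17] J. Finocchiaro, R. Frongillo, and E. Nueve. The structured abstain problem and the Lovász hinge. In *COLT*, 2022.

[18] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[19] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[20] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

# Supplemental Material

Besides the inequalities of Hoeffding, Azuma and Fano, we use the following standard facts for a class of VC dimension at most $d$, where $d\ge1$ [18, 19].

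- **(F1)** It induces at most $(em/d)^d$ labelings of $m\ge d$ points.
- **(F2)** For at most $k$ labeled points $(u_i,v_i)$ and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_g\sum_i\sigma_i\mathbf 1[g(u_i)\ne v_i]\le C\sqrt{dk}$.
- **(F3)** On $m$ i.i.d. labeled points, with probability at least $1-\delta$, all empirical error rates are within $C\sqrt{d_\delta/m}$ of their means.
- **(F4)** If the dimension equals $d$ and $\varepsilon,\delta\le c$, agnostic binary classification needs at least $c\,d_\delta/\varepsilon^2$ examples.

## A Averaged saddle points

In Parts A and B the loss is submodular and $d=\mathrm{VC}(H)$.

**Lemma 1.** *Fix $K\subseteq H$ and $h\in K$. With probability at least $1-\delta$, the pair (3) computed from $m$ examples satisfies*
$$\mathbb E_z\tilde\ell_z(w)\le\mathbb E_z\,a_z(E_z(h))+C\sqrt{d_\delta/m}.$$

*Proof.* For a multiset $S$, let $S'$ keep each element independently with probability $1/2$. Put
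$$\bar w^S:=\mathbb E\,w^{S'},\qquad \bar a^S_z:=\mathbb E\,a_z^{S'+z},\qquad \Gamma(S,z):=\tilde\ell_z(\bar w^S)-\bar a_z^S(E_z(h))\in[-1,1].$$
We first show that every $S=\{z_1,\dots,z_k\}$ satisfies
$$\sum_{i=1}^k\Gamma(S_{-i},z_i)\le C\sqrt{dk}, \tag{4}$$
where $S_{-i}$ omits the $i$-th element.

Let $b_i\in\mathcal A_{z_i}$ attain the maximum in (1) at $\bar w^{S_{-i}}$, and define the affine function $\Lambda_i(w):=\langle b_i,e_{z_i}(w)\rangle\le\tilde\ell_{z_i}(w)$. Let $I$ be a uniformly random subset of $[k]$. Put $\sigma_i=1$ for $i\notin I$ and $\sigma_i=-1$ otherwise. The functions $\Lambda_i$ do not depend on $I$, and
$$\bar w^{S_{-i}}=\mathbb E[w^{S_I}\mid i\notin I],\qquad \bar a^{S_{-i}}_{z_i}=\mathbb E[a^{S_I}_{z_i}\mid i\in I].$$
Hence
$$\sum_i\tilde\ell_{z_i}(\bar w^{S_{-i}})=2\,\mathbb E\sum_{i\notin I}\Lambda_i(w^{S_I})=2\,\mathbb E\sum_{i\in I}\Lambda_i(w^{S_I})+2\,\mathbb E\sum_i\sigma_i\Lambda_i(w^{S_I}).$$
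By (2), the first term on the right is at most
$$2\,\mathbb E\sum_{i\in I}a_{z_i}^{S_I}(E_{z_i}(h))=\sum_i\bar a_{z_i}^{S_{-i}}(E_{z_i}(h)).$$
The second is at most $2\,\mathbb E\sup_{g\in K}\sum_i\sigma_i\Lambda_i(g)$. Here $\Lambda_i(g)$ is the probability that a draw from $b_i$ produces an output that $g$ misclassifies. By Jensen's inequality we may move these draws outside the supremum, and (F2) then proves (4).

Now let $z_1,\dots,z_m$ be i.i.d., and put $\Gamma_k:=\Gamma(\{z_1,\dots,z_{k-1}\},z_k)$ for $m/2<k\le m$. Let $\mathcal G_k$ be generated by the multiset $\{z_1,\dots,z_k\}$ and by $z_{k+1},\dots,z_m$. These $\sigma$-fields decrease in $k$, and $\Gamma_k$ is $\mathcal G_{k-1}$-measurable. Exchangeability and (4) give $\mathbb E[\Gamma_k\mid\mathcal G_k]\le C\sqrt{d/m}$. By Azuma's inequality in reverse time, the average of the $\Gamma_k$ is at most $C\sqrt{d_\delta/m}$ with probability at least $1-\delta/2$.

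Azuma's inequality in forward time transfers this bound, with a further failure probability $\delta/2$, to the average of
$$\mathbb E[\Gamma_k\mid z_1,\dots,z_{k-1}]=\mathbb E_z\Gamma(\{z_1,\dots,z_{k-1}\},z).$$
The pair (3) is the average of the pairs $(\bar w,\bar a)$ over these prefixes. Convexity of $\tilde\ell_z$ finishes the proof. □

## B Rounding and localization

Put $\tau_\kappa(t):=\max\{t,\kappa t\}$ for $\kappa\ge1$. This increasing function weights an increase of the loss $\kappa$ times as heavily as a decrease.

**Lemma 2.** *Let $z=(x,Y)$, let $a\in\mathcal A_z$, let $h$ be a predictor and $w$ a soft predictor. Put*
$$u:=\ell_z(h)-a(E_z(h)),\qquad \rho:=\sum_y a_y\,|w(x,y)-h(x,y)|.$$
*Then $u\ge0$ and*
$$\tau_8\big(\ell_z([w])-\ell_z(h)\big)\le 15u+16\big(\tilde\ell_z(w)-\ell_z(h)+\rho\big).$$

*Proof.* Write $e=e_z(w)$, $E=E_z(h)$ and $A_\xi=\{y:e_y>\xi\}$. Then $\rho=\langle a,|e-\mathbf 1_E|\rangle$. The definition of $\mathcal A_z$ gives $u\ge0$. Since $\tilde\ell_z(w)\ge\langle a,e\rangle\ge a(E)-\rho$, also
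$$s:=\tilde\ell_z(w)-a(E)+\rho\ge0.$$
The error set of $[w]$ lies in $A_\xi$ for every $\xi<1/2$. By monotonicity, (1) and $\ell_z(A_\xi)\ge a(A_\xi)$,
$$\ell_z([w])\le2\int_0^{1/2}\ell_z(A_\xi)\,d\xi\le2\tilde\ell_z(w)-2\int_{1/2}^1a(A_\xi)\,d\xi=2\tilde\ell_z(w)-\langle a,(2e-1)_+\rangle.$$
Coordinatewise, $(2e-1)_+\ge\mathbf 1_E-2|e-\mathbf 1_E|$. So $\ell_z([w])\le2\tilde\ell_z(w)-a(E)+2\rho$, that is, $\ell_z([w])-\ell_z(h)\le2s-u$. As $s,u\ge0$, we have $\tau_8(2s-u)\le16s-u$, which equals the claimed bound. □

We say that a task with loss $\Delta$ *has lists of complexity $d$* if for all $\eta\in(0,1]$ and $\delta\in(0,1/2)$ there is a procedure with the following properties.

1. It uses at most $Cd_\delta/\eta^2$ examples.
2. It returns a set $F$ of predictors with $\ln|F|\le Cd_\delta\ln^2(e/\eta)$.
3. For each distribution and each fixed $h\in H$, with probability at least $1-\delta$, some $g\in F$ satisfies $\mathbb E_z\tau_2(\Delta_z(g)-\Delta_z(h))\le\eta$.

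**Lemma 3.** *In the setting of Theorem 1, the task has lists of complexity $\mathrm{VC}(H)$.*

*Proof.* Let $q=15/16$, and let $T\ge1$ be minimal with $q^T\le\eta$. For $t=0,\dots,T$ put
$$\alpha_t:=\eta\,q^{-(T-t)/2}\le2,\qquad\delta_t:=2^{t-T}\delta/4.$$
Let $m_t$ be the least even integer that is at least $C_0d_{\delta_t}/\alpha_t^2$, for a large constant $C_0$. Grow the tree of Section 3.1 to depth $T$, with two blocks of $m_t$ examples at level $t$.

*Size.* The total number of examples is
$$m\le C\eta^{-2}\sum_{j\ge0}q^j(d_\delta+j+2)\le Cd_\delta/\eta^2.$$
By (F1), each node has at most $(em/d)^d$ children. Moreover $d\ln(em/d)\le Cd_\delta\ln(e/\eta)$ and $T\le C\ln(e/\eta)$. This proves properties 1 and 2.

*Accuracy.* Let $K_0\supseteq\dots\supseteq K_T$ be the branch that contains $h$, and let $(w_t,a^t)$ be the pair computed at $K_t$. The class $K_t$ is determined by the earlier levels, so Lemma 1 applies conditionally on them. With probability at least $1-\delta_t$,
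$$\mathbb E_z\tilde\ell_z(w_t)\le\mathbb E_z\,a_z^t(E_z(h))+\alpha_t. \tag{5}$$

For $t<T$, condition also on the first block of level $t$. The draws at $K_t$ are then i.i.d., and every $g\in K_{t+1}$ agrees with $h$ on all of them, where an empty draw counts as agreement. By (F3), with probability at least $1-\delta_t$, all such $g$ satisfy
$$\mathbb E_z\sum_y(a^t_z)_y\,|g(x,y)-h(x,y)|\le\alpha_t. \tag{6}$$
By convexity, (6) also holds for $w_{t+1}\in\operatorname{conv}K_{t+1}$. All these events hold together with probability at least $1-2\sum_t\delta_t\ge1-\delta$.

Put $u_t:=\mathbb E_z[\ell_z(h)-a_z^t(E_z(h))]\in[0,1]$ and $R_t:=\mathbb E_z\tau_8(\ell_z([w_t])-\ell_z(h))$. Apply Lemma 2 to the *new* primal solution $w_{t+1}$ and the *old* dual solution $a^t$. With (5) at level $t+1$, (6) and $\alpha_{t+1}\le\alpha_t$, this gives
$$R_{t+1}\le16\,(q\,u_t-u_{t+1}+2\alpha_t).$$
Multiplying by $q^{T-1-t}$ and summing, the gaps telescope:
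$$\sum_{t=0}^{T-1}q^{T-1-t}R_{t+1}\le16\Big(q^Tu_0-u_T+\frac{2\eta}{q}\sum_{j\ge1}q^{j/2}\Big)\le C\eta.$$
The weights sum to at least one, so $R_t\le C\eta$ for some $t$.

Finally, the slope condition gives $\tau_2(\varphi(s)-\varphi(s'))\le\frac12\tau_8(s-s')$ for all $s,s'\in[0,1]$. Running the procedure with $\eta/C$ in place of $\eta$ proves property 3. □

## C Selection

Minimizing the validation loss over a single list would cost logarithmic factors in $1/\varepsilon$. The asymmetry of $\tau_2$ lets us avoid them.

**Lemma 4.** *If a task with a $[0,1]$-valued loss $\Delta$ has lists of complexity $d\ge1$, then $H$ can be $(\varepsilon,\delta)$-learned from $Cd_\delta/\varepsilon^2$ examples. The output is a member of one of the lists.*

*Proof.* It suffices to reach excess risk $C\varepsilon$ for $\varepsilon\le48^{-2}$. Let $J$ be minimal with $4^{-J}\le\varepsilon$. For $j=0,\dots,J$ build a list with
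$$\eta_j:=4^{-j},\qquad\delta_j:=2^{-\min\{j,J-j\}}\delta/8.$$
This uses at most $C\sum_j(d_\delta+J-j+3)16^j\le Cd_\delta/\varepsilon^2$ examples, and $\sum_j\delta_j\le\delta/2$. Let $F_j$ be the union of the lists up to index $j$. Then $\ln|F_j|\le Cd_\delta(j+1)^3$.

*The rule.* Take $n=\lceil d_\delta/\varepsilon^2\rceil$ fresh examples. Write $P_n$ for their empirical mean and $P$ for the true mean. Put $\nu_j:=2^j\varepsilon\le2\sqrt\varepsilon\le1/24$. For a *chain* $(g_0,\dots,g_J)\in F_0\times\dots\times F_J$, let
$$X_0(z):=\Delta_z(g_0),\qquad X_j(z):=\Delta_z(g_j)-\Delta_z(g_{j-1}).$$
Choose the chain that minimizes $\sum_j(P_nX_j+2\nu_jP_n|X_j|)$, and output its last element $\hat g$.

*An oracle inequality.* Let $|X|\le1$ and $\nu\in(0,1]$. Chernoff's method with $e^t\le1+t+t^2$ for $|t|\le1$ shows that
$$|PX-P_nX|\le\nu P|X|+\frac{b}{\nu n}$$
with probability at least $1-2e^{-b}$. Apply this to every possible $X_j$ with $\nu=\nu_j$, and to every possible $|X_j|$ with $\nu=1/2$, using
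$$b_j:=\ln(2^{j+4}|F_j|^2/\delta)\le Cd_\delta(j+1)^3.$$
The total failure probability is at most $\delta/2$. The second application gives $P|X_j|\le2P_n|X_j|+4b_j/n$ and $P_n|X_j|\le\frac32P|X_j|+2b_j/n$. Together with the first,
$$PX_j-\frac{5b_j}{\nu_jn}\le P_nX_j+2\nu_jP_n|X_j|\le PX_j+4\nu_jP|X_j|+\frac{5b_j}{\nu_jn}.$$
We have $\sum_jb_j/(\nu_jn)\le C\varepsilon\sum_j(j+1)^32^{-j}\le C\varepsilon$. Summing over $j$ and using minimality, every chain satisfies
$$P\Delta(\hat g)\le P\Delta(g_J)+4\sum_j\nu_jP|X_j|+C\varepsilon. \tag{7}$$

*A good chain.* Fix $h\in H$ whose risk is within $\varepsilon$ of the infimum. With probability at least $1-\delta/2$, each $F_j$ contains a predictor $f_j$ as in property 3. Put
$$r_j:=P(\Delta(f_j)-\Delta(h)),\qquad \mu_j:=P|\Delta(f_j)-\Delta(h)|.$$
Since $\tau_2(t)=(3t+|t|)/2$, we have $3r_j+\mu_j\le2\eta_j$.

Let $k$ be the first index with $\mu_k>4\eta_k$, or $k=J$ if there is none. Consider the chain $f_0,\dots,f_k,f_k,\dots,f_k$. It has $P|X_0|\le1$, $P|X_j|\le\mu_j+\mu_{j-1}$ for $1\le j\le k$, and $X_j=0$ afterwards. Therefore
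$$\sum_j\nu_jP|X_j|\le\varepsilon+\nu_k\mu_k+\sum_{j<k}4\eta_j(\nu_j+\nu_{j+1})\le\nu_k\mu_k+25\varepsilon.$$
By (7) and $4\nu_k\le1/6$,
$$P\Delta(\hat g)-P\Delta(h)\le r_k+\frac{\mu_k}6+C\varepsilon\le\frac{4\eta_k-\mu_k}{6}+C\varepsilon.$$
The last fraction is negative if $\mu_k>4\eta_k$. Otherwise $k=J$, and it is at most $\varepsilon$. □

**Proof of Theorem 1.** Lemmas 3 and 4 give the upper bound, and every list member has the form $[w]$ with $w\in\operatorname{conv}H$. Binary classification is a task with $|\mathcal Y|=1$, so (F4) gives the lower bound. □

## D The upper bound for XOS losses

Let $d=\mathrm{Ldim}(H)<\infty$ and $\Delta=\ell$. By Lemma 4 it suffices to construct lists of complexity $d$.

Littlestone's algorithm [20] maps finite sequences of labeled points to classifiers, and makes at most $d$ mistakes on any sequence consistent with a member of $H$. Extend it arbitrarily to other sequences. As the loss is XOS, for each example $z$ and each $R\subseteq\mathcal Y$ we can fix $a^{z,R}\in\mathcal A_z$, supported on $R$, with $a^{z,R}(R)=\ell_z(R)$. For every set $E$,
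$$a^{z,R}(R\setminus E)=\ell_z(R)-a^{z,R}(R\cap E)\ge(\ell_z(R)-\ell_z(E))_+. \tag{8}$$

Take $m=\lceil4d_\delta/\eta\rceil$ examples $z_i=(x_i,Y_i)$, each with an independent random seed. For every $I\subseteq[m]$ with $|I|\le d$, perform the following run, starting from the empty sequence. At step $i\in I$, with current classifier $g$, use the $i$-th seed to draw from $a^{z_i,E_{z_i}(g)}$. If an output $y$ is drawn, append $(\psi(x_i,y),\mathbf 1[y\in Y_i])$ to the sequence. Let $F$ consist of all classifiers that occur in these runs. Then $|F|\le(d+1)(em/d)^d$, which gives properties 1 and 2.

Fix $h\in H$. Consider the ideal run, which draws at every step and appends exactly when it draws an output outside $E_{z_i}(h)$. Each appended point is consistent with $h$ and is a mistake of the current classifier. So the number $N$ of appended points is at most $d$, and the ideal run coincides with one of the enumerated runs.

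Let $g_i$ be its classifier before step $i$, and let $p_i$ be the conditional probability of appending at that step. By (8),
$$\mathbb E_z\tau_2(\ell_z(g_i)-\ell_z(h))\le2p_i.$$
The variable $2^{-N}/\prod_i(1-p_i/2)$ is the final value of a martingale of mean one. If all $p_i>\eta/2$, it is at least $2^{-d}e^{\eta m/4}\ge1/\delta$. By Markov's inequality this has probability at most $\delta$, which proves property 3. □

## E Lower bounds

Let $h_1,\dots,h_N\in H$ be pairwise distinct on a finite set $U\subseteq\mathcal U$. We use a single input and the output set $\mathcal Y=(U\times\{0,1\})\sqcup[N]$. Both outputs of the *pair* $\{(u,0),(u,1)\}$ have feature $u$. The features of $[N]$ are arbitrary.

Call $Y$ *balanced* if it contains exactly one output of each pair. Only balanced sets will occur, and for the others we use the $0/1$ set loss. For balanced $Y$ and $f\in\{0,1\}^U$, put
$$H_Y:=\{h_j|_U:j\in Y\cap[N]\},\qquad W_Y(f):=\{(u,b):f(u)\ne\mathbf 1[(u,b)\in Y]\}.$$
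The set $W_Y(f)$ contains exactly one output of each pair, and it determines $f$.

**Lemma 5.** *Let $0<\gamma\le1/2$ and $N\ge2/\gamma$. Suppose that for balanced $Y$ the loss satisfies:*

- *(a) $\ell_Y(E)\ge1-\gamma$ if $E\ne\emptyset$;*
- *(b) $\ell_Y(E)=1$ if $E$ contains a pair;*
- *(c) if $E\setminus[N]=W_Y(f)$, then $\ell_Y(E)=1-\gamma$ for $f\in H_Y$, and $\ell_Y(E)=1$ otherwise.*

*Then for $\varepsilon\le\gamma/4$ and $\delta\le1/4$, any learner needs at least $\gamma^2\ln N/(64\varepsilon^2)$ examples.*

*Proof.* Put $\beta=2\varepsilon/\gamma\le1/2$. Under $P_0$, let $Y$ be a uniformly random balanced set. For $t\in[N]$, let $P_t$ differ only in that $t\in Y$ has probability $1/2+\beta$. By (c), the risk of $h_t$ under $P_t$ is $1-\gamma/2-2\varepsilon$.

Any predictor that differs from $h_t$ on $U\times\{0,1\}$ has risk at least $1-\gamma/2$, by the following three cases.

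- If it is constant on every pair, this follows from (c).
- If it is constant on some pairs but not on all, its error set is never empty and contains a pair with probability at least $1/2$. Apply (a) and (b).
- If it is constant on no pair, its error set contains a pair with probability $1-2^{-|U|}\ge1-1/N\ge1-\gamma/2$.

A successful learner therefore identifies $t$ with probability at least $3/4$. Since $\mathrm{KL}(P_t\|P_0)\le4\beta^2$, Fano's inequality for $n$ examples gives $\frac34\ln N\le4n\beta^2+\ln2$. As $N\ge4$, it follows that $n\ge\ln N/(16\beta^2)$. □

**Proof of Theorem 3.** For any set loss, empirical risk minimization attains the upper bound, by Hoeffding's inequality and a union bound.

For the lower bound, take any $N\ge4$ distinct hypotheses and a finite $U$ that separates them. For $E\ne\emptyset$, set $\ell_Y(E)=1/2$ if $E\setminus[N]\subseteq W_Y(f)$ for some $f\in H_Y$, and $\ell_Y(E)=1$ otherwise. This loss is monotone. It is subadditive because its values on nonempty sets lie in $[1/2,1]$. It satisfies Lemma 5 with $\gamma=1/2$. Fact (F4) supplies the term $\ln(1/\delta)$ and the cases $|H|<4$. □

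For XOS losses we need more than distinctness. Call $h_1,\dots,h_N$ *$\gamma$-isolated on $U$* if they are pairwise distinct there and every $f\in\{0,1\}^U$ has a probability measure $\mu_f$ on $U$ such that
$$\mu_f(h_j\ne f)\ge\gamma\qquad\text{for all }j\text{ with }h_j|_U\ne f.$$

**Lemma 6.** *Let $B\ge2$ and $r\ge1$ be integers, and let $k=B^r$. If $\mathrm{Ldim}(H)\ge33B^{r+1}$, then $H$ contains at least $e^{k/3}$ hypotheses that are $\frac1{4r+2}$-isolated on a finite set.*

*Proof.* Take a shattered tree of depth $k(32B+1)$, and fix a consistent hypothesis for each of its full paths. We embed in it a random complete binary tree of depth $k$, the *skeleton*, with the same root.

Let $u_v$ be the point at an inner skeleton vertex $v$. Its child $b\in\{0,1\}$ is reached by following the edge $b$ and then $32B$ edges chosen by fresh fair coins. These last $32B$ labeled points form the *segment* of the child. For $0\le i<r$, the $i$-th *window* of a vertex of depth at least $B^i$ consists of the last $B^i$ segments on its path, with points counted with multiplicity.

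Each skeleton leaf $\omega$ has a hypothesis $h_\omega$. Let $U$ be the set of points on skeleton paths. The $h_\omega$ are pairwise distinct on $U$, since they differ at the points $u_v$ where their paths separate.

*Many leaves are good.* Call $\omega$ *good* if the following holds for every $i<r$ and every vertex $v$ whose skeleton distance from the path of $\omega$ lies in $[B^i,B^{i+1}]$: the hypothesis $h_\omega$ contradicts at least a quarter of the $i$-th window of $v$. All segments of such a window lie off the path of $\omega$.

Condition on the coins along this path, which determine $h_\omega$. Reveal the other coins from the top down. Each point is determined before the coin that labels it, so the indicators that $h_\omega$ contradicts these labels are independent fair bits.

By Hoeffding's inequality, a condition with index $i$ fails with probability at most $e^{-4B^{i+1}}$. There are at most $k2^{B^{i+1}}$ conditions with this index. The failure probabilities therefore sum to at most
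$$k\sum_{j\ge2}(2e^{-4})^j\le k/8.$$
All conditions are increasing events in the independent bits. By Harris's inequality [19], the probability that they all hold is at least the product of their probabilities. As $1-p\ge e^{-2p}$ for $p\le1/2$, this product is at least $e^{-k/4}$. Hence some choice of coins yields at least $2^ke^{-k/4}\ge e^{k/3}$ good leaves. Fix such a choice.

*Good leaves are isolated.* Let $\gamma=1/(4r+2)$ and $f\in\{0,1\}^U$. Let $v$ be the deepest skeleton vertex such that $f$ agrees with all labeled points on the path to $v$. Spread mass $4\gamma$ uniformly over each window of $v$.

If the path of a good leaf $\omega$ avoids $v$, then the distance of $v$ from this path lies in $[B^i,B^{i+1}]$ for some $i<r$. So $h_\omega$ differs from $f$ on mass at least $\gamma$.

It remains to treat the leaves whose path contains $v$. Suppose $v$ is an inner vertex. Put mass $\gamma$ on $u_v$, which handles the leaves below the child $1-f(u_v)$. By the choice of $v$, the segment of the other child contains a point whose label $f$ contradicts. Mass $\gamma$ on this point handles the leaves below that child. If $v$ is a leaf, put mass $\gamma$ on a point of $U$ where $h_v\ne f$, if there is one.

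The total mass is at most $(4r+2)\gamma=1$. Placing the rest arbitrarily defines $\mu_f$. □

**Proof of Theorem 2.** Part D gives the upper bound. For the lower bounds, take a $\gamma$-isolated family with $\gamma\le1/2$. Define $\ell_Y(E)$ as the maximum of the following nonnegative additive functions of $E$, all bounded by one:

- $(1-\gamma)\mathbf 1[y\in E]$, for each $y\in\mathcal Y$;
- $\frac12|E\cap\{(u,0),(u,1)\}|$, for each $u\in U$;
- $\sum_{(u,b)\in E\cap W_Y(f)}\mu_f(u)$, for each $f\in\{0,1\}^U\setminus H_Y$.

This loss is XOS and satisfies (a) and (b) of Lemma 5. To check (c), suppose $E\setminus[N]=W_Y(f')$. The functions of the second kind equal $1/2\le1-\gamma$. The function of the third kind indexed by $f$ equals $\mu_f(f=f')$. If $f'\notin H_Y$, the choice $f=f'$ gives the value $1$. If $f'\in H_Y$, isolation bounds all of them by $1-\gamma$. This proves (c).

Now combine Lemmas 5 and 6. Suppose first that $d$ is finite and exceeds a large constant. Then $N\ge2/\gamma$ for both of the following choices.

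- With $r=1$ and $B=\lfloor\sqrt{d/33}\rfloor$, we get $\gamma=1/6$ and $\ln N\ge c\sqrt d$.
- With $B=2$ and $r=\lfloor\log_2(d/66)\rfloor$, we get $\gamma\ge c/\ln d$ and $\ln N\ge cd$.

These give the two lower bounds. For bounded $d$, both follow from (F4). If $d=\infty$, take $r=1$ and let $B$ tend to infinity. □
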